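\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assump}[thm]{Assumption}
\newtheorem{defi}[thm]{Definition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\fo}{\mathfrak o}
\newcommand{\fr}{\mathfrak r}
\newcommand{\mB}{\mathcal B}
\newcommand{\mC}{\mathcal C}
\newcommand{\mD}{\mathcal D}
\newcommand{\mR}{\mathcal R}
\newcommand{\mU}{\mathcal U}
\newcommand{\mV}{\mathcal V}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The price of outliers for estimating the noise level\\ in high-dimensional regression}
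\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the noise level in linear regression when an adversary replaces $\fo$ of the $n$ observations. The design is isotropic. Design and noise have bounded kurtosis and are uncorrelated, but may be dependent. For sparsity $s$, dimension $d$, confidence $1-e^{-t}$ and $n\gtrsim s\log(ed/s)+\fo+t$, we show that the minimax relative error is
\[
\sqrt{\frac{t+\fo}{n}}+\frac sn\log\Bigg(1+\frac{\sqrt{d\,(t+\fo\sqrt{s/d}\,)}}{s}\Bigg),
\]
up to a factor of order at most $\log(ed/s)$, and up to constants when $\fo\le t$. Median-of-means bounds depend on $\fo$ and $t$ through their sum. In the second term above, one outlier costs only $\sqrt{s/d}$ units of confidence. The result determines when the rate of the robust square-root LASSO of Finocchio, Derumigny and Proksch is optimal.

Without sparsity, for $d\ge n$ and at fixed confidence, the minimax error for the noise variance relative to $\E Y^2$ is the minimum of $1$ and $\sqrt d/n+\sqrt{\fo/n}\,(d/n)^{1/4}$, up to a factor $\log^{1/4}(ed/n)$. Our estimators need no bound on the noise level or on the signal. They use $s$, $\fo$, $t$ and the kurtosis bound, and they are not computationally efficient.
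\end{abstract}

\section{Introduction}

A real response $Y$ is to be predicted linearly from a vector $X\in\R^d$. Let $\beta^*$ be the best coefficient vector and $\sigma^*$ the standard deviation of the residual $\zeta=Y-X^\top\beta^*$. The noise level $\sigma^*$ calibrates penalties and confidence sets, and it determines the proportion of explained variance. We ask how well it can be estimated from $n$ heavy-tailed observations, $\fo$ of which have been replaced by an adversary.

Finocchio, Derumigny and Proksch \cite{FDP} extended the median-of-means (MOM) method of Lecu\'e and Lerasle \cite{LL} to the pair $(\beta^*,\sigma^*)$. Let $\beta^*$ be $s$-sparse and put $\ell=\log(ed/s)$. Given an upper bound $\sigma_+$ on $\sigma^*$, their estimator has error of order $\sigma_+\sqrt{s\ell/n}$ and tolerates of order $s\ell$ outliers. By analogy with the sparse sequence model \cite{CCNT}, they suggest that this rate may be minimax.

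For clean data one can do much better. With a standard Gaussian design, the rate $n^{-1/2}+\min(s\log d,\sqrt d)/n$ is attainable \cite{SZ,Dicker,VG}. The term $\sqrt d/n$ comes from a U-statistic that estimates the error of a pilot estimator of $\beta^*$. It can be far smaller than that error, and it allows consistent estimation of the explained variance when $\beta^*$ cannot be learned \cite{VG,KV}. The basic question is how much of this gain survives contamination.

We answer it for isotropic designs with bounded kurtosis. As in \cite{FDP}, the noise has bounded kurtosis and may depend on the design. At confidence $1-e^{-t}$, set
\begin{equation}\label{eq.rate}
K:=t+\fo,\qquad t_\fo:=t+\fo\sqrt{s/d},\qquad
\fr:=\sqrt{\frac Kn}+\frac sn\log\Big(1+\frac{\sqrt{d\,t_\fo}}s\Big).
\end{equation}
If $n\gtrsim s\ell+K$, the minimax relative error lies between $c\,\fr$ and $C\ell\,\fr$. It is of exact order $\fr$ in several regimes, including $\fo\le t$. When $d\,t_\fo\le s^2$,
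\[
\fr\asymp\sqrt{\frac Kn}+\frac{\sqrt{dt}}n+\frac{\sqrt{\fo}\,(sd)^{1/4}}n .
\]
To our knowledge, the last term is new. It shows that outliers and confidence are not interchangeable in this problem. For example, take $d=n^{3/2}$ and $s=n^{9/10}$, and ignore logarithms. The minimax error is $n^{-1/4}$ for clean data at fixed confidence, $n^{-3/20}$ with $\sqrt n$ outliers, and $n^{-1/10}$ for clean data with $t=\sqrt n$. The bound of \cite{FDP} is $n^{-1/20}$.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|lll}
Method & Data & Outliers & Error on $\sigma^*$\\\hline
Square-root LASSO and U-statistic \cite{VG} & Gaussian & none & $n^{-1/2}+\min(s\log d,\sqrt d)/n$\\
MOM square-root LASSO \cite{FDP} & weak moments & $\fo\lesssim s\ell$ & $\sqrt{s\ell/n}$\\
\textbf{Theorem \ref{thm.main}} & fourth moments & $\fo\lesssim n$ & between $\fr$ and $\ell\,\fr$
\end{tabular}
\caption{Rates for isotropic designs. The first row is for fixed confidence and bounded signal-to-noise ratio. The second is relative to $\sigma_+$ and the third to $\sigma^*$.}
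\end{table}

Three other lines of work are close. Carpentier et al.\ \cite{CCCTW} obtain the term $(s/n)\log(1+\sqrt d/s)$ for estimating $|\beta^*|_2^2$, with independent entries, fixed confidence and no outliers. Our screening step is a robust version of their thresholding, which goes back to \cite{CCT}. Pivotal robust estimators of $\beta^*$ are given in \cite{MNW}, and MOM estimators for U-statistics in \cite{JL}. Finally, testing whether a Gaussian mean vanishes under contamination is studied in \cite{DKS,Nar,CHLLN}, and under sparsity in \cite{GC}. The squared separation rate found in \cite{Nar,CHLLN} contains the term $(\fo/n)\sqrt{d/n}$, up to logarithms. Theorem~\ref{thm.dense} shows that estimating the noise variance under fourth moments costs the square root of this term.

Section~\ref{sec.frame} gives the framework and builds the estimator. Section~\ref{sec.dense} treats arbitrary coefficient vectors and Section~\ref{sec.sparse} sparse ones. Section~\ref{sec.disc} explains the rate and lists what remains open. All proofs are in the appendices.

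\section{Notation and framework}\label{sec.frame}

\subsection{General notation}

We write $|x|_p$ for the $\ell_p$ norm, $|x|_0$ for the number of nonzero coordinates, $x_J$ for the restriction to $J$, and $[n]=\{1,\dots,n\}$. The map $\clip_h$ projects each coordinate on $[-h,h]$, and $\P_S$ is the empirical mean over the observations indexed by $S$. The constants $c,C>0$ depend at most on the kurtosis bound $\kappa$ and may change between lines. When a sample is cut into blocks of equal size, the remainder is dropped. Ties are broken by a fixed rule, and outer probabilities are used where needed.

\subsection{Mathematical framework}

\begin{assump}\label{ass}
We have $Y=X^\top\beta^*+\zeta$ with $\E XX^\top=I_d$, $\E\zeta=0$, $\E\zeta X=0$ and $\sigma^{*2}:=\E\zeta^2>0$. Moreover, $\E\zeta^4\le\kappa\sigma^{*4}$ and $\E\ip Xu^4\le\kappa|u|_2^4$ for all $u\in\R^d$.
\end{assump}

The clean dataset $\mD$ consists of $n$ independent copies of $(X,Y)$. We denote by $\mD(\fo)$ the set of datasets that differ from $\mD$ at no more than $\fo$ indices. Throughout, $\fo\ge0$, $t\ge2$ and $1\le s\le d$ are integers.

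\begin{defi}
The minimax radius $\mR_s$ is the infimum of all $\psi$ for which some estimator satisfies
\[
\P\Big(\sup_{\mD'\in\mD(\fo)}|\widehat\sigma(\mD')-\sigma^*|\le\psi\,\sigma^*\Big)\ge1-e^{-t}
\]
for every law obeying Assumption~\ref{ass} with $|\beta^*|_0\le s$. The radius $\mR_{\rm all}$ is defined in the same way, with no restriction on $\beta^*$ and with the requirement $|\widehat\sigma^2(\mD')-\sigma^{*2}|\le\psi\,\E Y^2$.
\end{defi}

\subsection{Construction of the estimator}\label{sec.est}

For $b\in\R^d$, put $W_b:=(Y-X^\top b)X$. Then $\E W_b=\beta^*-b$, and
\begin{equation}\label{eq.id}
\sigma^{*2}=\E(Y-X^\top b)^2-|\E W_b|_2^2 .
\end{equation}
We estimate both terms at a pilot $b$. Robustness comes from the following operation, which follows the idea of resilient sets \cite{SCV} and of the good subsets of \cite{Nar,CHLLN}.

\medskip\noindent\textbf{Stabilization.} Let $T$ be a real function on the subsets of a finite index set. Among the sets $S$ with $|S^c|\le k$, let $\widehat S$ minimize
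\[
\max\{|T(S')-T(S)|:\ S'\subset S,\ |S\setminus S'|\le k\},
\]
and put $\Stab_k[T]:=T(\widehat S)$.

\medskip
The estimator has two versions. The \emph{screened} version uses $G=20K$. The \emph{truncated} version is used only when $K\sqrt{d/s}\le s$, with $G=20\lceil K\sqrt{d/s}\rceil$. In both,
\[
q:=K\lceil\log(G/K)\rceil,\qquad k:=300q .
\]

\noindent\textbf{STEP 1. Partition.} Split the data into four parts $\mD_1,\dots,\mD_4$ of equal size. Let $B$ be the smallest multiple of $G$ that is at least $C_0(s\ell+G)$, where $C_0$ is a large absolute constant. Cut $\mD_1$ into $B$ blocks of size $n_B$, and gather the blocks into $G$ equal groups. Put $\gamma:=20\sqrt{\kappa/n_B}$.

\medskip\noindent\textbf{STEP 2. Scale.} Let $\check\sigma^2$ be the infimum, over $s$-sparse $b$, of the median of the $B$ block means of $(Y-X^\top b)^2$. If it is zero, return zero. Otherwise let $\bar\sigma\in2^{\mathbb Z}$ be the smallest power of two with $\bar\sigma\ge2\check\sigma$, and divide all responses by $\bar\sigma$.

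\medskip\noindent\textbf{STEP 3. Pilots.} Let $I\subset[G]$ and $x\in(0,1)$. The set $\mC_I(x)$ consists of the $s$-sparse $b$ such that, for every $2s$-sparse unit vector $u$, the mean of $\ip{W_b}u$ exceeds $\gamma$ on at most $xB$ blocks of the groups in $I$. Let $b_I$ minimize over $\R^d$
\[
F_I(b):=\int_{1/10}^{1/2}\sup_{b'\in\mC_I(x)}|b-b'|_2^2\,dx .
\]
Take $b_I=0$ if one of these sets is empty or unbounded. In the screened version, keep only the $s$ coordinates of $b_I$ of largest modulus.

\medskip\noindent\textbf{STEP 4. Correction.} For a vector-valued function $W$ of one observation, define
\[
\widehat Q[W]:=\Stab_k\big[(S,S')\mapsto\ip{\P_SW}{\P_{S'}W}\big].
\]
The index set is that of $\mD_3\cup\mD_4$, and $S,S'$ are the parts of a subset lying in $\mD_3$ and $\mD_4$.

In the truncated version, put $N:=2k\sqrt{d/s}$, $h:=(n/N)^{1/4}$ and
\begin{equation}\label{eq.trunc}
\widehat Q(b):=\widehat Q[W_b^N],\qquad W^N_b:=\clip_h(Y-X^\top b)\,X\,\mathbf 1\{|X|_2\le h\sqrt d\}.
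\end{equation}

In the screened version, put $m:=\max(s,\lceil s^2/K\rceil)$. If $3m>d$, set $\widehat Q(b):=\widehat Q[W_b]$. Otherwise, put $\lambda:=\log(ed/m)$ and cut $\mD_2$ into $44q$ blocks. For a set $H$ of these blocks, average $\clip_{\sqrt{n/\lambda}}(W_b)$ over $H$, and let $J(H)$ index the $3m$ coordinates of largest modulus. Set
\[
\widehat Q(b):=\Stab_{11q}\big[H\mapsto\widehat Q[(W_b)_{J(H)}]\big].
\]

\noindent\textbf{STEP 5. Noise level.} Let $\widehat R(b)$ be the median of the means of $(Y-X^\top b)^2$ over $32K$ blocks of $\mD_3$. Return
\[
\widehat\sigma^2:=\bar\sigma^2\Big(\Stab_K\big[I\mapsto\widehat R(b_I)-\widehat Q(b_I)\big]\Big)_+ .
\]

\section{Results for arbitrary coefficient vectors}\label{sec.dense}

We begin with the case $d\ge n$ without sparsity. No useful pilot exists here, and the correction is computed at $b=0$.

\begin{thm}\label{thm.dense}
Let $\kappa\ge200$. There are $c_0,c,C>0$, depending only on $\kappa$, such that for $d\ge n$ and $K\le c_0n$,
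\[
c\min\Big\{1,\ \frac{\sqrt{dt}}n+\sqrt{\frac\fo n}\Big(\frac dn\Big)^{1/4}\Big\}
\le\mR_{\rm all}\le
C\min\Big\{1,\ \frac{\sqrt{dt}}n+\sqrt{\frac\fo n}\Big(\frac dn\log\frac{ed}n\Big)^{1/4}\Big\}.
\]
\end{thm}

The bounds are proved in Appendices~\ref{app.dense} and~\ref{app.lower}. In fixed dimension, a fraction $\varepsilon=\fo/n$ of outliers costs $\sqrt\varepsilon$. In high dimension it acts like the larger fraction $\varepsilon\sqrt{d/n}$. At fixed confidence, consistency therefore requires $d/n^2\to0$ and $\varepsilon^2d/n\to0$. These conditions are also sufficient, up to the factor $\log(ed/n)$ in the second.

\section{The sparse high-dimensional case}\label{sec.sparse}

\subsection{Main result}

Under sparsity, the error can be measured relative to $\sigma^*$, however strong the signal is.

\begin{thm}\label{thm.main}
Let $\kappa\ge200$. There are $c_0,c,C>0$, depending only on $\kappa$, such that for $s\ell+K\le c_0n$,
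\begin{equation}\label{eq.main}
c\,\fr\ \le\ \mR_s\ \le\ C\sqrt{\frac Kn}+\frac Cn\min\Big\{s\log\Big(1+\frac{\sqrt{dK}}s\Big),\ \sqrt{dt}+\ell\sqrt\fo\,(sd)^{1/4}\Big\},
\end{equation}
with $\fr$ as in \eqref{eq.rate}. The upper bound holds for every $\kappa\ge1$ and is attained by one of the two estimators of Section~\ref{sec.est}.
\end{thm}

The upper bound is proved in Appendix~\ref{app.upper} and the lower bound in Appendix~\ref{app.lower}. The next statement compares them.

\begin{cor}\label{cor.match}
Under the conditions of Theorem~\ref{thm.main}, $c\,\fr\le\mR_s\le C\ell\,\fr$. Moreover, $\mR_s\asymp\fr$ in each of the following cases:
\begin{enumerate}
\item $\fo\le t$;
\item $d\le n$;
\item $dt\le s^2$ and $\fo\le t\ell^{-2}\sqrt{d/s}$;
\item $\sqrt{d\,t_\fo}/s\ge(d/s)^a$ for a fixed $a>0$, on which the constants may then depend.
\end{enumerate}
\end{cor}

The second term of $\fr$ reaches $s/n$, the squared error of the pilot up to the factor $\ell$, when
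\[
t\asymp s^2/d\qquad\text{or}\qquad\fo\asymp s^{3/2}/\sqrt d .
\]
Beyond either threshold, no correction for the error of the pilot gains more than a logarithm. The threshold for outliers is larger than the one for confidence by the factor $\sqrt{d/s}$.

\subsection{The class of the robust square-root LASSO}

The class of \cite[Definition 4.1]{FDP} adds two conditions to Assumption~\ref{ass}. These are an $L^1$--$L^2$ equivalence, and sub-Gaussian growth of the moments of each coordinate of $X$ up to order $\log(ed)$.

\begin{cor}\label{cor.FDP}
Restrict the definition of $\mR_s$ to this class, with constants that exceed a sufficiently large absolute value. Let $s\ell+K\le c_0n$, and let $\fo\le At$ for a fixed $A$. Then the minimax radius is of order
\[
\sqrt{\frac Kn}+\frac sn\log\Big(1+\frac{\sqrt{dK}}s\Big),
\]
with constants depending only on $A$ and on those of the class.
\end{cor}

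Both corollaries are proved in Appendix~\ref{app.cor}. Theorem 4.4 of \cite{FDP} takes $\fo\asymp t\asymp s\ell$, and for this choice its rate $\sqrt{s\ell/n}$ is minimax. The rate is suboptimal whenever $K\ll s\ell\ll n$.

\section{From the influence of one observation to the minimax rate}\label{sec.disc}

This section is informal, and the proofs do not use it.

\subsection{The two sides of the rate}

Suppose that the truncation \eqref{eq.trunc} alters about $N$ observations. It moves $\E W_b$ by $\sqrt{N/n}$. Since $|\E W_b|_2\approx\sqrt{s/n}$, it moves the squared norm by $\sqrt{sN}/n$. After truncation, deleting one observation changes the U-statistic by about $\sqrt{d/N}/n$. The total error is thus $(\sqrt{sN}+\fo\sqrt{d/N})/n$. It is smallest at $N=\fo\sqrt{d/s}$, where it is of order $\sqrt\fo(sd)^{1/4}/n$. One should therefore truncate many more points than there are outliers.

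The lower bound has the same structure. The bulk of the sample carries a signal of size $\sqrt{s/n}$ in a random sparse direction. About $N$ heavy observations either do or do not point in that direction. The bulk reveals so little about the direction that each heavy observation adds only $s/d$ to the Kullback--Leibler divergence. Marton's inequality then shows that $N\sqrt{s/d}$ replacements hide the difference.

\subsection{Why sample splitting is not enough}

Outliers placed in $\mD_1$ may depend on $\mD_3$ and $\mD_4$, so the pilot is not independent of the correction. Step 5 reduces the analysis to pilots computed from subsets of the clean groups. A plain union bound over these would replace $t$ by at least $K$ and lose the factor $\sqrt{s/d}$. Step 3 avoids this. Since $F_I$ is strongly convex, all these pilots lie within distance of order $(s/d)^{1/4}$ of each other in the truncated version. The union bound is paid only on increments of that size.

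\subsection{What remains open}

We have not removed the logarithmic gaps in Theorems~\ref{thm.dense} and~\ref{thm.main}. The outlier term of the lower bound uses a heavy-tailed design and a residual that depends on it. We do not claim it for independent noise, or for the class of Corollary~\ref{cor.FDP} when $\fo\gg t$. Isotropy, which amounts to a known design covariance, is needed for \eqref{eq.id}. Polynomial-time computation and adaptation to $s$ and $\fo$ are not treated.

\appendix

\section{Proofs of the upper bounds}\label{app.upper}

A set function $T$ is called \emph{$(j,k,\psi)$-stable around $\theta$} if there is a set $E$ with $|E|\le j$ such that $|T(S)-\theta|\le\psi$ whenever $S\cap E=\emptyset$ and $|S^c|\le k$. When stable functions are added, the parameters $j$, $\psi$ and $\theta$ add. If $T(S)$ uses only the observations in $S$, contamination increases $j$ by at most $\fo$. By Lemma~\ref{lem.stab}, $(k,2k,\psi)$-stability gives $|\Stab_k[T]-\theta|\le3\psi$.

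All the events below concern the clean data, so the conclusions hold for all $\mD'\in\mD(\fo)$ simultaneously. In both versions $3K\le q$, and $G,q\le C(s\ell+K)$. For small $c_0$, we therefore have $\gamma\le1/2$, and $2k$ is at most half the size of each $\mD_i$.

\subsection{The pilots}

\begin{lem}\label{lem.pilot}
With probability at least $1-e^{-t}/2$ over the clean $\mD_1$, the following holds.
\begin{enumerate}
\item For every contamination, $\bar\sigma\in[\sigma^*,5\sigma^*]$.
\item Divide the responses by any number in $[\sigma^*,5\sigma^*]$, and rescale $\beta^*$ accordingly. For $|I^c|\le2K$, the minimizers $b_I$ of the clean $F_I$ satisfy
\[
|b_I-\beta^*|_2\le r:=4\gamma,\qquad|b_I-b_{[G]}|_2\le r\sqrt{20K/G}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We start with a Vapnik--Chervonenkis argument, as in Depersin \cite{Dep}. The vector $\widetilde X=(X,\zeta/\sigma^*)$ is isotropic, and $\E\ip{\widetilde X}u^4\le4\kappa|u|_2^4$. Let $\widehat\Sigma$ be its empirical second moment matrix on a block. For fixed unit vectors $u,v$, Chebyshev's inequality shows that
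\begin{equation}\label{eq.block}
|u^\top(\widehat\Sigma-I)v|\le\gamma
\end{equation}
fails with probability at most $1/100$.

Let $u,v$ range over $(2s+1)$-sparse unit vectors. There are at most $e^{Cs\ell}$ pairs of supports. For each pair, \eqref{eq.block} is decided by the signs of two quadratic polynomials in at most $4s+2$ variables. By Warren's bound on sign patterns \cite{Warren}, the shatter coefficient on $2B$ blocks is at most $\mathcal S=e^{Cs\ell}(CB/s)^{4s+2}$. By the Vapnik--Chervonenkis inequality \cite{VC}, some frequency deviates from its probability by more than $1/100$ with probability at most $4\mathcal Se^{-cB}$. This is at most $e^{-t}/2$ for large $C_0$. Outside this event, for every such $u,v$, inequality \eqref{eq.block} holds on at least $0.98B$ blocks.

For $s$-sparse $b$, take $u=v$ proportional to $(\beta^*-b,\sigma^*)$. At most $B/20$ blocks are contaminated. The median in Step 2 thus lies between $1/2$ and $3/2$ times $\sigma^{*2}+|\beta^*-b|_2^2$. Hence $\check\sigma^2/\sigma^{*2}\in[1/2,3/2]$, which proves the first claim.

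After rescaling, $\sigma^*\le1$. For $s$-sparse $b$ and a $2s$-sparse unit vector $u$, the mean of $\ip{W_b}u$ is within $\gamma(1+|\beta^*-b|_2)$ of $\ip{\beta^*-b}u$ on at least $0.98B$ blocks. Taking $b=\beta^*$ gives $\beta^*\in\mC_{[G]}(x)$ for $x\ge1/10$. Taking $u$ proportional to $\beta^*-b$, and using $\gamma\le1/2$, shows that $\mC_{[G]}(x)$ lies in the ball of radius $r$ around $\beta^*$ for $x\le0.9$.

Put $\delta=2K/G\le1/10$. Removing $2K$ groups removes $\delta B$ blocks, so
\[
\mC_{[G]}(x)\subset\mC_I(x)\subset\mC_{[G]}(x+\delta).
\]
Projection on the ball does not increase $F_I$, so $b_I$ belongs to the ball. On the ball, the inclusions give $F_{[G]}\le F_I\le F_{[G]}+4r^2\delta$. Since $F_{[G]}(b)-\frac25|b|_2^2$ is convex,
\[
\tfrac25|b_I-b_{[G]}|_2^2\le F_{[G]}(b_I)-F_{[G]}(b_{[G]})\le F_I(b_{[G]})-F_{[G]}(b_{[G]})\le4r^2\delta .\qedhere
\]
\end{proof}

Condition on a clean $\mD_1$ in this event. The interval $[\sigma^*,5\sigma^*]$ contains at most three powers of two. We fix one and use it as the unit, so that $1/5\le\sigma^*\le1$. The failure probabilities below will be multiplied by three.

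Let $\mB$ be the set of clean pilots $b_I$ with $|I^c|\le2K$, and let $b_0=b_{[G]}$. Keeping the $s$ largest coordinates at most doubles the distance to $\beta^*$, and this is done only when $G=20K$. In both versions, therefore, $|\mB|\le(eG/2K)^{2K}\le(G/K)^{3K}\le e^{3q}$, and every $b\in\mB$ satisfies
\begin{equation}\label{eq.family}
|b-\beta^*|_2\le C\sqrt{\frac{s\ell+G}n}\le C,\qquad|b-b_0|_2\le C\sqrt{K/G}.
\end{equation}
In particular $\E(Y-X^\top b)^4\le C$, and $\E W_bW_b^\top\preceq CI_d$ by the Cauchy--Schwarz inequality.

\subsection{The residual risk}\label{app.risk}

With probability at least $1-2e^{-8K}$,
\begin{equation}\label{eq.risk}
|\widehat R(b)-\E(Y-X^\top b)^2|\le C\sqrt{K/n}\quad\text{for all }b\in\mB .
\end{equation}
To see this, put $\pi_0=2^{-8}e^{-2}$. Call a block bad for a function if its mean there deviates from its expectation by more than $C\sqrt{K/n}$. For large $C$, a block is bad for $(Y-X^\top b_0)^2$ with probability at most $\pi_0$. The difference $(Y-X^\top b)^2-(Y-X^\top b_0)^2$ has second moment at most $CK/G$, by \eqref{eq.family}. A block is thus bad for it with probability at most $\pi_0K/G$.

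If each block is bad with probability at most $\pi$, then $4K$ or more are bad with probability at most $2^{32K}\pi^{4K}$. Take a union bound over $\mB$. For every $b$, fewer than $9K$ of the $32K$ blocks are then bad or contaminated, which gives \eqref{eq.risk}.

\subsection{The truncated correction}\label{app.trunc}

For a function $W$ with mean $\mu$, let $Z_i$ and $Z_j'$ be the values of $W-\mu$ on $\mD_3$ and $\mD_4$. Then
\begin{equation}\label{eq.hoef}
\ip{\P_SW}{\P_{S'}W}-|\mu|_2^2=\frac{\ip\mu{\sum_SZ_i}}{|S|}+\frac{\ip\mu{\sum_{S'}Z'_j}}{|S'|}+\frac{\ip{\sum_SZ_i}{\sum_{S'}Z'_j}}{|S||S'|}.
\end{equation}
We apply Proposition~\ref{prop.bil} to these terms, with $2k$ deletions and after rescaling the vectors. In each application $|S|,|S'|\ge cn$.

Put $\mu_b=\E W_b^N$ and $Z^b=W_b^N-\mu_b$. For unit vectors $u$,
\begin{equation}\label{eq.mom}
|W_b^N|_2^2\le\frac{nd}N,\quad\E\ip{W_b^N}u^2\le C,\quad\E\ip{W_b^N}u^4\le\frac{\kappa n}N,\quad|\mu_b-(\beta^*-b)|_2\le C\sqrt{\frac Nn}.
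\end{equation}
For the last bound, note that $\E|X|_2^4\le\kappa d^2$. The event $\{W_b^N\ne W_b\}$ thus has probability at most $Ch^{-4}=CN/n$. On it, $|\ip{W_b-W_b^N}u|\le|\ip{W_b}u|$, and the Cauchy--Schwarz inequality applies.

In this version $G\le40s$, $k\le CK\ell$ and $2k\le N\le Cs\ell$. Set
\[
\varepsilon_0:=\frac{\sqrt{s\ell N}}n=\frac{\sqrt{2k\ell}\,(sd)^{1/4}}n\le C\,\frac{\ell\sqrt K(sd)^{1/4}}n .
\]
Then $k/n\le N/n\le C\varepsilon_0$. By \eqref{eq.family} and \eqref{eq.mom},
\[
|\mu_b|_2\le C\sqrt{s\ell/n},\qquad\big||\mu_b|_2^2-|\beta^*-b|_2^2\big|\le C\varepsilon_0 .
\]
Let $\Delta^b=Z^b-Z^{b_0}$. Clipping is $1$-Lipschitz, so $|\ip{W_b^N-W_{b_0}^N}u|\le|X^\top(b-b_0)||X^\top u|$. By \eqref{eq.family}, the covariance of $\Delta^b$ is at most $C\sqrt{s/d}\,I_d$. The numerator of the last term in \eqref{eq.hoef} equals
\[
\Big\langle\sum_SZ_i^{b_0},\sum_{S'}Z_j'^{\,b_0}\Big\rangle+\Big\langle\sum_S\Delta_i^b,\sum_{S'}Z_j'^{\,b}\Big\rangle+\Big\langle\sum_SZ_i^{b_0},\sum_{S'}\Delta_j'^{\,b}\Big\rangle .
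\]

The first term does not depend on $b$. Apply part 2 of Proposition~\ref{prop.bil} to it, with $p=t+6$. Since $2k\sqrt{d/N}=\sqrt{sN}$ and $\log(eN/2k)\le\ell$, its contribution to \eqref{eq.hoef} is at most $C(\sqrt{dt}/n+\varepsilon_0)$.

Apply part 1 to the other two terms, with $p=5q$. Each contributes at most
\[
C(s/d)^{1/4}(\sqrt{dk}+k)/n\le C\varepsilon_0 .
\]
Apply part 3 to the two linear terms of \eqref{eq.hoef}, again with $p=5q$. Each contributes at most $C|\mu_b|_2\sqrt{k/n}\le C\varepsilon_0$.

For each $b$, the exceptional sets and the outliers occupy at most $4(t+6)+60q+\fo\le k$ indices. Take a union bound over $\mB$ and use Lemma~\ref{lem.stab}. With probability at least $1-20e^{-t-6}-60e^{-2q}$, for all $b\in\mB$,
\begin{equation}\label{eq.Qtrunc}
\big|\widehat Q(b)-|\beta^*-b|_2^2\big|\le C\Big(\frac{\sqrt{dt}}n+\varepsilon_0\Big)\le C\,\frac{\sqrt{dt}+\ell\sqrt\fo(sd)^{1/4}}n .
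\end{equation}
The last step uses $\ell(s/d)^{1/4}\le C$.

\subsection{The screened correction}

Here $q=3K$. Suppose first that $3m\le d$. Fix $b\in\mB$. Put $\mu=\beta^*-b$, whose support $J_0$ has at most $2s$ elements, and let $V=\clip_h(W_b)$ with $h=\sqrt{n/\lambda}$. For each coordinate $j$,
\begin{equation}\label{eq.clip}
\E|(W_b-V)_j|\le\E(W_b)_j^2/h\le C\sqrt{\lambda/n}.
\end{equation}
Consider the norm
\[
\|z\|:=\frac1m\max_{|J|=m}|z_J|_1+\frac{|z_{J_0}|_2}{\sqrt s}\ \le\ \min\Big(\frac{2|z|_2}{\sqrt s},\,3|z|_\infty\Big).
\]
Let $Z_1,\dots,Z_{44q}$ be the sums of $V-\E V$ over the blocks of $\mD_2$. By Bernstein's inequality, each coordinate of $\sum Z_i$ exceeds $x\ge h\lambda$ in modulus with probability at most $2e^{-cx/h}$. The average of the $m$ largest moduli therefore has expectation at most $x+C(d/m)he^{-cx/h}$. Take $x=Ch\lambda$. Since each coordinate has variance at most $Cn$, we obtain $\E\|\sum Z_i\|\le C\sqrt{n\lambda}$.

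A linear form $\ip v\cdot$ dominated by $\|\cdot\|$ has $|v|_2\le2/\sqrt s$ and $|v|_1\le3$. Write $V=W_b+(V-W_b)$. Bound the centered block sum of the first part in $L^2$, and that of the second in $L^1$ by \eqref{eq.clip}. In the notation \eqref{eq.omega}, this gives
\[
\omega_{44q}\le C\big(\sqrt{nK/s}+\sqrt{n\lambda}\big).
\]
By Lemma~\ref{lem.huber}, the same bound holds for the expected largest norm of a subsum of the $Z_i$.

Now apply Lemma~\ref{lem.boost} with $p=5q$, and add the bias \eqref{eq.clip}. With probability at least $1-10e^{-5q}$, there is an exceptional set of at most $10q$ blocks with the following property. If $H$ avoids it and omits at most $22q$ blocks, the mean $\overline V$ of $V$ over $H$ satisfies
\[
\|\overline V-\mu\|\le\gamma':=C\sqrt{(\lambda+K/s)/n}.
\]
At least $m$ indices of $J=J(H)$ lie outside $J_0$, so one of them has $|\overline V_j|\le\gamma'$. Hence $|\overline V_j|\le\gamma'$ for all $j\notin J$, and
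\begin{equation}\label{eq.screen}
|\mu_{J^c}|_2^2\le\big(\sqrt{2s}\,\gamma'+\sqrt s\,\gamma'\big)^2\le C(s\lambda+K)/n .
\end{equation}
This holds for all $b\in\mB$ with probability at least $1-10e^{-2q}$.

Condition also on the clean $\mD_2$. There are at most $e^{3q}2^{44q}\le e^{34q}$ clean pairs $(b,J(H))$. For each, apply parts 1 and 3 of Proposition~\ref{prop.bil} to \eqref{eq.hoef}, with $W=(W_b)_J$ and $p=36q$. The exceptional sets and the outliers occupy at most $288q+\fo\le k$ indices. With probability at least $1-40e^{-2q}$, all these pairs thus satisfy
\begin{equation}\label{eq.inner}
\big|\widehat Q[(W_b)_J]-|\mu_J|_2^2\big|\le C\big(\sqrt{|J|K}/n+\sqrt{K/n}\big).
\end{equation}

Put $x=\sqrt{dK}/s$. We always have $\sqrt{mK}\le s+\sqrt{2sK}$. Since $3m\le d$, we also have $x\ge1$ and $1\le\lambda\le\log(ex^2)\le C\log(1+x)$. By \eqref{eq.screen} and \eqref{eq.inner}, the contaminated map $H\mapsto\widehat Q[(W_b)_{J(H)}]$ is $(11q,22q,\psi)$-stable around $|\mu|_2^2$, with $\psi$ of the order of the right side below. Lemma~\ref{lem.stab} gives
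\begin{equation}\label{eq.Qscreen}
\big|\widehat Q(b)-|\beta^*-b|_2^2\big|\le C\Big(\sqrt{\frac Kn}+\frac sn\log(1+x)\Big)\quad\text{for all }b\in\mB .
\end{equation}

If $3m>d$, use \eqref{eq.inner} with $J=[d]$. Then $sx=\sqrt{dK}\le2s+\sqrt{6sK}$. Either $x\le4$, so that $sx\le Cs\log(1+x)$, or $sx\le2\sqrt{6sK}\le C\sqrt{nK}$. Thus \eqref{eq.Qscreen} holds again.

\subsection{Conclusion for Theorem~\ref{thm.main}}

Since $q\ge3t$ and $t\ge2$, the total failure probability in either version is at most
\[
e^{-t}/2+3\big(2e^{-8K}+20e^{-t-6}+60e^{-2q}\big)\le e^{-t}.
\]
If $I$ avoids the contaminated groups and $|I^c|\le2K$, then $b_I\in\mB$. Let $\psi$ be the sum of the bound in \eqref{eq.risk} and the bound in \eqref{eq.Qtrunc} or \eqref{eq.Qscreen}. By \eqref{eq.id}, the map in Step 5 is $(K,2K,\psi)$-stable around $\sigma^{*2}$. Hence, in the rescaled units,
\[
|\widehat\sigma-\sigma^*|/\sigma^*\le|\widehat\sigma^2-\sigma^{*2}|/\sigma^{*2}\le75\psi .
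\]

This proves the first bound in the minimum in \eqref{eq.main}, and the second when $K\sqrt{d/s}\le s$. In the remaining case, $s\le\sqrt K(sd)^{1/4}$. The second bound then follows from the first, because $\ell(s/d)^{1/4}\le C$ and
\begin{equation}\label{eq.crude}
s\log\big(1+\sqrt{dK}/s\big)\le s\log\sqrt{d/s}+s\log\big(1+\sqrt{K/s}\big)\le s\ell+\sqrt{nK}.
\end{equation}

\subsection{Upper bound in Theorem~\ref{thm.dense}}\label{app.dense}

The estimator zero shows that $\mR_{\rm all}\le1$. Take $k=32K$ and $N=2k\sqrt{(d/n)\log(ed/n)}$. The quantity $\sqrt{dt}/n+\sqrt{N/n}$ is at most a constant times the second entry of the minimum in the upper bound. It suffices to attain this error when $N\le n$.

We have $\E Y^4\le C(\E Y^2)^2$. As in Appendix~\ref{app.risk}, $\widehat R(0)$ estimates $\E Y^2$ with relative error $C\sqrt{K/n}\le1/2$, with probability at least $1-e^{-8K}$. Let $\bar\sigma$ be the smallest power of two that is at least $2\widehat R(0)^{1/2}$. On this event it takes at most three values. Divide the responses by it, so that $1/25\le\E Y^2\le1$. In these units, estimate $\sigma^{*2}$ by $(\widehat R(0)-\widehat Q[W_0^N])_+$.

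The bounds \eqref{eq.mom} hold at $b=0$, and $|\beta^*|_2\le1$. The bias is thus at most $C\sqrt{N/n}$. Apply parts 2 and 3 of Proposition~\ref{prop.bil} to \eqref{eq.hoef}, with $p=t+6$. We have $8p+\fo\le k$, $\log(eN/2k)\le\log(ed/n)$ and $2k\sqrt{(d/N)\log(ed/n)}=\sqrt{nN}$. By Lemma~\ref{lem.stab}, the error is at most $C(\sqrt{dt}/n+\sqrt{N/n})$. The failure probability is at most $e^{-8K}+120e^{-t-6}\le e^{-t}$. \qed

\section{Proofs of the lower bounds and of the corollaries}\label{app.lower}

\begin{prop}\label{prop.lower}
If $\kappa\ge200$, $s\le\min(d,n)$ and $K\le n$, then $\mR_s$ and $\mR_{\rm all}$ are at least $c\min(1,\fr)$.
\end{prop}

Under the conditions of Theorem~\ref{thm.main}, \eqref{eq.crude} gives $\fr\le C$, so the lower bound there follows. The choice $s=n$ gives the lower bound of Theorem~\ref{thm.dense}.

\subsection{Proof of Proposition~\ref{prop.lower}}

\textbf{Reduction.} Consider two priors with constant noise levels $\sigma_0$ and $\sigma_1$. Let $\mathbf P_0$ and $\mathbf P_1$ be the resulting laws of $\mD$. Suppose that one of the following holds, possibly after exchanging the labels:
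\begin{itemize}
\item[(a)] $\int(d\mathbf P_1/d\mathbf P_0)^2\,d\mathbf P_0\le e^{t/2}$;
\item[(b)] under some coupling, the two datasets differ at no more than $\fo$ indices with probability at least $1/2$.
\end{itemize}
Then no estimator has worst-case error over $\mD(\fo)$ below $|\sigma_0-\sigma_1|/2$ with probability $1-e^{-t}$ under both laws. In case (a), the event that $\widehat\sigma(\mD)$ is that close to $\sigma_1$ would have $\mathbf P_0$-probability at most $e^{-t}$. Its $\mathbf P_1$-probability would then be at most $e^{-t/4}<1-e^{-t}$. In case (b), the same dataset would give an estimate close to both values with probability at least $1/2-2e^{-t}>0$.

The same argument applies to $\sigma^{*2}$. In all the models below, $\sigma^{*2}$ and $\E Y^2$ lie in $[7/16,5/4]$. Moreover, $\log(1+\sqrt{x+y})\le\log(1+\sqrt x)+\log(1+\sqrt y)$. It thus suffices to obtain gaps $|\sigma_0^2-\sigma_1^2|\ge c\min(1,\psi)$ for each of
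\[
\psi=\sqrt{\frac Kn},\qquad\psi=\frac sn\log\Big(1+\frac{\sqrt{dt}}s\Big),\qquad\psi=\frac sn\log\Big(1+\frac{\sqrt\fo(sd)^{1/4}}s\Big).
\]

For $\eta\in[0,1/4]$, call an observation \emph{heavy} with probability $\eta$ and \emph{light} otherwise. Put $A=\eta^{-1/4}$ in the first case and $A=1$ in the second. Let $Y=\xi A$, where $\xi$ is an independent uniform sign. Then $a^2:=\E Y^2=1-\eta+\sqrt\eta\in[1,5/4]$ and $\E Y^4\le2$.

\medskip\noindent\textbf{First term.} Let $X$ be standard Gaussian and independent of $Y$. Compare $\eta=0$ with $\eta>0$. The gap is at least $\sqrt\eta/2$. For $\eta=t/(4n)$, the density of the first law with respect to the second is at most $(1-\eta)^{-n}\le e^{t/2}$, so (a) holds. For $\eta=\fo/(10n)$, Markov's inequality gives (b).

\medskip\noindent\textbf{A family of models.} For $|v|_2\le1/2$, let $Q_v=\mathcal N(v,I_d-vv^\top)$. Its second moment matrix is $I_d$, and its fourth moment in each unit direction is at most $3$. Fix $v,w$ of norm at most $1/2$. Draw $V$ from $Q_v$ for a light observation and from $Q_w$ for a heavy one, and set $X=\xi AV/a$. Then $X$ is isotropic, $\E\ip Xu^4\le6|u|_2^4$, and
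\[
\beta^*=\E XY=\frac{(1-\eta)v+\sqrt\eta\,w}a,\qquad|\beta^*|_2\le\frac34,\qquad\sigma^{*2}=a^2-|\beta^*|_2^2\ge\frac7{16}.
\]
The residual is symmetric, and $\E\zeta^4\le(2^{1/4}+\frac346^{1/4})^4\le200\,\sigma^{*4}$. So Assumption~\ref{ass} holds.

Let $h_j$ be the normalized Hermite polynomials. For a unit vector $u$, Mehler's formula gives $dQ_{\alpha u}/dQ_0=\sum_j\alpha^jh_j(1)h_j(\ip u\cdot)$. With $z=\ip vw$, it follows that
\begin{equation}\label{eq.kernel}
\int\frac{dQ_v}{dQ_0}\frac{dQ_w}{dQ_0}\,dQ_0=\sum_jz^jh_j(1)^2=\frac{e^{z/(1+z)}}{\sqrt{1-z^2}}\le e^z .
\end{equation}
The inequality holds because $-\frac12\log(1-z^2)\le\frac{z^2}{2(1-z^2)}\le\frac{z^2}{1+z}$ for $|z|\le1/2$.

From now on, $u$ has a uniformly random support of size $s$, with independent entries $\pm s^{-1/2}$ on it. Let $u'$ be an independent copy. The overlap of the supports is hypergeometric. Its comparison with the binomial law \cite[Theorem 4]{Hoef} gives the standard bound
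\begin{equation}\label{eq.overlap}
\log\E e^{\Lambda\ip u{u'}}\le\frac{s^2}d\big(\cosh(\Lambda/s)-1\big).
\end{equation}

\noindent\textbf{Second term.} Take $\eta=0$, $x=\sqrt{dt}/s$ and $\alpha^2=\min\{1/4,(s/n)\log(1+x)\}$. Compare $v=0$ with $v=\alpha u$. The gap is $\alpha^2$. Since $\cosh(\log(1+x))-1\le x^2/2$, inequalities \eqref{eq.kernel} and \eqref{eq.overlap} with $\Lambda=n\alpha^2$ give (a).

\medskip\noindent\textbf{Third term.} Let $\fo\ge1$, and put
\[
N_0=\fo\sqrt{d/s},\quad\lambda=1+\log_+\frac{N_0}s,\quad M=\min(\lceil s\lambda\rceil,n),\quad N=\frac{\min(N_0,M)}{10}.
\]
Then $s\le M\le2s\lambda$. Take $\eta=N/n$ and $\alpha^2=M/(4n)$. Compare $(v,w)=(\alpha u,0)$ with $(v,w)=(\alpha u,u/2)$.

The gap is at least $(1-\eta)\alpha\sqrt\eta/a^2\ge c\sqrt{MN}/n$. If $N_0\le s$, this is of order $(s/n)\sqrt{N_0/s}$. If $N_0>s$, then $M\le2N_0$, and it is of order $\min(1,s\lambda/n)$. Since $\sqrt{N_0/s}=\sqrt\fo(sd)^{1/4}/s$, the gap is large enough in both cases.

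It remains to prove (b). Use the same signs and the same heavy indices in both datasets. Let $L$ be the number of heavy indices. Then $\E L=N$, so $\P(L>M)\le1/10$. Fix these indices, with $L\le M$. The light vectors $V_i$ have the same joint law under both priors, and we take them equal. Given them, the heavy vectors have law $Q_0^{\otimes L}$ under the first prior, and some law $\Pi$ under the second.

Under the second prior, extend the heavy vectors to $M$ conditionally independent draws $V_1',\dots,V_M'$ from $Q_{u/2}$. Set
\[
\iota_j:=\E\KL\big(\operatorname{Law}(V_j'\mid\text{light vectors},V'_1,\dots,V'_{j-1})\,\big\|\,Q_0\big).
\]
By exchangeability, $V_j'$ can be replaced by $V_{j+1}'$ in this formula. Convexity of the divergence then gives $\iota_j\le\iota_{j+1}$.

By the chain rule, $\sum_{j\le M}\iota_j$ is at most the divergence of the joint law of all $n-L+M$ vectors from the product of copies of $Q_0$. Use $\KL\le\log(1+\chi^2)$, together with \eqref{eq.kernel} and \eqref{eq.overlap} at $\Lambda=(n-L)\alpha^2+M/4\le s\lambda$. This bounds the sum by $s^2e^\lambda/d$. By monotonicity,
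\[
\E\KL(\Pi\,\|\,Q_0^{\otimes L})=\sum_{j\le L}\iota_j\le\frac LM\,\frac{s^2e^\lambda}d\le\frac{Lse^\lambda}d .
\]
Marton's inequality \cite{Marton} provides a coupling of any law $\Pi$ with a product law $Q$ on $L$ coordinates whose expected Hamming distance is at most $\sqrt{L\KL(\Pi\|Q)/2}$. Apply it given the light vectors. By Jensen's inequality, the expected number of differing observations, given $L$, is at most $L\sqrt{s/d}\,e^{\lambda/2}$. The datasets therefore differ at more than $\fo$ indices with probability at most
\[
\frac1{10}+\frac{Ne^{\lambda/2}}{N_0}.
\]
The last term is at most $\sqrt e/10$ if $N_0\le s$. Otherwise it is at most $\frac15\lambda e^{1-\lambda/2}\le\frac25$. This proves (b). \qed

\subsection{Proofs of Corollaries~\ref{cor.match} and~\ref{cor.FDP}}\label{app.cor}

Put $x=\sqrt{d\,t_\fo}/s$, so that $sx\asymp\sqrt{dt}+\sqrt\fo(sd)^{1/4}$. If $x\le1$, the second entry of the minimum in \eqref{eq.main} gives $\mR_s\le C\ell\,\fr$. If $x>1$, the first entry and \eqref{eq.crude} give the same bound.

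In case 1, use the first entry and $K\le2t_\fo$. In case 2, the first entry is at most $\sqrt{dK}\le\sqrt{nK}$. In case 3, the second entry is at most $2\sqrt{dt}\le Cs\log(1+x)$. In case 4, $\log(1+x)$ is at least of order $\ell$, and \eqref{eq.crude} applies.

For Corollary~\ref{cor.FDP}, the upper bound passes to the subclass. The designs used above for the first and second terms are sub-Gaussian with an absolute constant, so they belong to the subclass. These two terms suffice, since $K\le(1+A)t$. \qed

\section{Auxiliary results}

\begin{lem}\label{lem.stab}
If $T$ is $(k,2k,\psi)$-stable around $\theta$, then $|\Stab_k[T]-\theta|\le3\psi$.
\end{lem}

\begin{proof}
The criterion defining $\widehat S$ is at most $2\psi$ at $E^c$, and hence at $\widehat S$. The set $S'=\widehat S\setminus E$ then satisfies $|T(S')-T(\widehat S)|\le2\psi$ and $|T(S')-\theta|\le\psi$.
\end{proof}

We use three published inequalities. The $\epsilon_i$ are independent uniform signs, and $\mathbb A_p=\{a\in\R^n:|a|_\infty\le1,\ |a|_2^2\le p\}$. The constants are absolute.

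\begin{itemize}
\item[(T)] \emph{Talagrand} \cite[Theorem 3.1.1]{Tal}. Let $P$ be a product probability and $\mathcal A$ an event. Put $f(x)=\min_{y,y'\in\mathcal A}|\{i:x_i\notin\{y_i,y_i'\}\}|$. Then $P(f\ge j)\le2^{-j}P(\mathcal A)^{-2}$.
\item[(DM)] \emph{Dilworth and Montgomery-Smith} \cite{DM}. For a seminorm, fixed vectors $z_i$ and $p\ge1$,
\[
\Big(\E\big\|\textstyle\sum\epsilon_iz_i\big\|^p\Big)^{1/p}\le C\Big(\E\big\|\sum\epsilon_iz_i\big\|+\sup_{a\in\mathbb A_p}\big\|\sum a_iz_i\big\|\Big).
\]
\item[(FN)] \emph{Fuk and Nagaev} \cite[Corollary 1.8]{Nag}. If the $\xi_i$ are independent and centered, with $\sum\E\xi_i^2\le v$ and $\sum\E\xi_i^4\le w$, then $\P(|\sum\xi_i|\ge x)\le Cw/x^4+2e^{-cx^2/v}$.
\end{itemize}

In the rest of this appendix, $Z_1,\dots,Z_n$ are i.i.d., centered and square integrable in $\R^d$. Given a seminorm $\|\cdot\|$, define
\begin{equation}\label{eq.omega}
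\omega_p:=\sup_\varphi\ \inf\big\{\sqrt{np}\,(\E U^2)^{1/2}+n\,\E|U'|:\ \varphi(Z_1)=U+U'\big\},
\end{equation}
where $\varphi$ ranges over the linear forms with $|\varphi|\le\|\cdot\|$.

\begin{lem}\label{lem.huber}
We have $\E\sup_{a\in\mathbb A_p}\|\sum a_iZ_i\|\le4\,\E\|\sum Z_i\|+2\omega_p$.
\end{lem}

\begin{proof}
Let $\omega>\omega_p$, $\tau=\omega/p$ and $g(x)=\max_{|a|\le1}(ax-\tau a^2/2)$. The function $g$ is $1$-Lipschitz and $0\le g(x)\le x^2/(2\tau)$. Hence $n\,\E g(\varphi(Z_1))\le\omega$ for every $\varphi$. For $a\in\mathbb A_p$, we have $\sum a_i\varphi(Z_i)\le\omega/2+\sum g(\varphi(Z_i))$. By symmetrization and contraction,
\[
\E\sup_\varphi\sum g(\varphi(Z_i))\le\omega+2\,\E\big\|\textstyle\sum\epsilon_iZ_i\big\|\le\omega+4\,\E\big\|\sum Z_i\big\|.\qedhere
\]
\end{proof}

The next lemma turns a bound in expectation into a bound with exponential probability, at the cost of removing a few observations. Its proof adapts the isoperimetric method of \cite[Chapter 6]{LT}. Put
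\[
\mU_k(E):=\Big\{\sum_{i\in S}Z_i:\ S\cap E=\emptyset,\ |S^c|\le k\Big\},\qquad\mU_k:=\mU_k(\emptyset).
\]

\begin{lem}\label{lem.boost}
Let $\|\cdot\|_\xi$ be an integrable random seminorm, independent of the $Z_i$. For finite $\mU\subset\R^d$, put $\Gamma(\mU)=\E_\xi\max_{u\in\mU}\|u\|_\xi$, and define $\omega_p$ with the seminorm $\|u\|=\Gamma(\{u\})$. Let $p\ge1$ be an integer with $2p\le k\le n$. With probability at least $1-10e^{-p}$, there is a set $E$ with $|E|\le2p$ and
\[
\Gamma(\mU_k(E))\le C\big(\E\Gamma(\mU_k)+\omega_p\big).
\]
\end{lem}

\begin{proof}
Put $M=\E\Gamma(\mU_k)$. Let $(\widetilde Z_i)$ be an independent copy of the sample, and let $\widetilde\mU_k$ be the corresponding set of sums. Let $\mV(S)$ consist of the sums $\sum_{i\in A}z_i$ with $A\subset S$, $|A|\le k$ and $z_i\in\{Z_i,\widetilde Z_i\}$. Define
\[
\Phi(S):=\Big(\E_\epsilon\big\|\textstyle\sum_{i\in S}\epsilon_i(Z_i-\widetilde Z_i)\big\|^p\Big)^{1/p}+\Gamma(\mV(S)).
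\]
This function is increasing in $S$, and subadditive over disjoint sets. It depends only on the unordered pairs $\{Z_i,\widetilde Z_i\}$ with $i\in S$. Every element of $\mV([n])$ is a signed sum of two elements of $\mU_k$ and two of $\widetilde\mU_k$. Together with (DM) and Lemma~\ref{lem.huber}, this gives $\Theta:=2\,\E\Phi([n])\le C(M+\omega_p)$.

Apply (T) to the pairs $(Z_i,\widetilde Z_i)$, with $\mathcal A=\{\Phi([n])\le\Theta\}$. With probability at least $1-4\cdot2^{-2p}$, all but $2p$ indices can be split into two sets, on each of which the sample agrees with a point of $\mathcal A$. In that case $\min_{|E|\le2p}\Phi(E^c)\le2\Theta$.

Let $E$ be the first minimizer. It is a function of the unordered pairs. Given these pairs, $D=\sum_{i\notin E}(Z_i-\widetilde Z_i)$ is a sum with independent uniform signs. By Markov's inequality, $\|D\|\le e\Phi(E^c)$ with probability at least $1-e^{-p}$. Both bounds hold on an event $\Omega$ of probability at least $1-5e^{-p}$.

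Each element of $\mU_k(E)$ equals $D+\sum_{i\notin E}\widetilde Z_i-v$ for some $v\in\mV(E^c)$. On $\Omega\cap\{\Gamma(\widetilde\mU_k)\le2M\}$, we thus have $\Gamma(\mU_k(E))\le(2e+2)\Theta+2M$. The event that no admissible $E$ satisfies this bound depends only on $(Z_i)$. It is independent of $\{\Gamma(\widetilde\mU_k)\le2M\}$, which has probability at least $1/2$. Its probability is therefore at most $2\P(\Omega^c)$.
\end{proof}

Part 2 of the next proposition is what separates the number $k$ of deletions from the confidence parameter $p$.

\begin{prop}\label{prop.bil}
Let $(Z_i)_{i\le n}$ and $(Z_j')_{j\le n}$ be independent centered i.i.d.\ samples in $\R^d$, with covariances at most $I_d$. Let $p\ge1$ be an integer with $2p\le k\le n$, and put $T(S,S')=\ip{\sum_SZ_i}{\sum_{S'}Z_j'}$.
\begin{enumerate}
\item With probability at least $1-20e^{-p}$, $T$ is $(4p,k,\psi)$-stable around $0$ for $\psi=Cn(\sqrt{dk}+k)$.
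\item Suppose also that the two samples have the same law and that, for some $N\ge k$, $|Z_1|_2^2\le nd/N$ and $\E\ip{Z_1}u^4\le(n/N)|u|_2^4$ for all $u$. Then part 1 holds with
\[
\psi=Cn\Big(\sqrt{dp}+k+k\sqrt{\frac dN\log\frac{eN}k}\Big).
\]
\item For fixed $\mu$, with probability at least $1-10e^{-p}$, the map $S\mapsto\ip\mu{\sum_SZ_i}$ is $(2p,k,C|\mu|_2\sqrt{nk})$-stable around $0$.
\end{enumerate}
\end{prop}

\begin{proof}
The Cauchy--Schwarz inequality and Lemma~\ref{lem.huber} give, for fixed $v$,
\begin{equation}\label{eq.basic}
\E\max_{u\in\mU_k}|\ip uv|\le2\sqrt{nk}\,|v|_2,\qquad\E\max_{u\in\mU_k}|u|_2\le5\sqrt{nd}+2\sqrt{nk}.
\end{equation}
The same bounds hold for the set $\mU_k'$ built from $(Z_j')$. Part 3 follows from the first bound and Lemma~\ref{lem.boost}.

\emph{Reduction to an expectation.} Put $M_k=\E\max_{u\in\mU_k,u'\in\mU_k'}|\ip u{u'}|$ and $\Xi=M_k+n\sqrt{dp}+nk$. Apply Lemma~\ref{lem.boost} to $(Z_i)$, with the random seminorm
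\[
\|u\|_\xi=\max_{u'\in\mU_k'}|\ip u{u'}|+\sqrt{np}\,|u|_2 .
\]
By \eqref{eq.basic}, $\|u\|\le3\sqrt{nk}|u|_2$, so $\omega_p\le3nk$. Also $\E\Gamma(\mU_k)\le C\Xi$. With probability at least $1-10e^{-p}$, we obtain a set $E$, depending only on $(Z_i)$, such that $\Gamma(\mU_k(E))\le C\Xi$.

Condition on $(Z_i)$ and apply the lemma to $(Z_j')$, with the seminorm $\max_{u\in\mU_k(E)}|\ip u\cdot|$. Both terms of its bound are at most $\Gamma(\mU_k(E))$. Thus $T$ is $(4p,k,C\Xi)$-stable around $0$ with probability at least $1-20e^{-p}$. It remains to bound $M_k$.

\emph{Part 1.} Apply Lemma~\ref{lem.huber} to $(Z_j')$ given $(Z_i)$, and then \eqref{eq.basic}:
\[
M_k\le5\,\E\max_{u\in\mU_k}\big|\big\langle u,\textstyle\sum_jZ_j'\big\rangle\big|+2\sqrt{nk}\,\E\displaystyle\max_{u\in\mU_k}|u|_2\le Cn(\sqrt{dk}+k).
\]

\emph{Part 2.} Write $Z_A=\sum_{i\in A}Z_i$, and similarly $Z'_{A'}$. With maxima over sets of size at most $k$, put
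\[
M'=\E\max_A|\ip{Z_A}{Z'_{[n]}}|,\qquad M''=\E\max_{A,A'}|\ip{Z_A}{Z'_{A'}}|,\qquad\tau_0=n\sqrt{d/N}.
\]
Expanding the inner product gives $M_k\le n\sqrt d+2M'+M''$.

Given $Z_1$, apply (FN) to $\ip{Z_1}{Z'_{[n]}}$, with $v=n|Z_1|_2^2\le\tau_0^2$ and $w=(n^2/N)|Z_1|_2^4$. Since $\E|Z_1|_2^2\le d$, we have $n\,\E v\le N\tau_0^2$ and $n\,\E w\le\tau_0^4$. Integrating the tail gives, for $\tau\ge\tau_0$,
\[
M'\le k\tau+n\,\E\big(|\ip{Z_1}{Z'_{[n]}}|-\tau\big)_+\le k\tau+C\tau_0+CN\tau_0e^{-c\tau^2/\tau_0^2}.
\]
The choice $\tau=C\tau_0\sqrt{\log(eN/k)}$ yields $M'\le Ck\tau_0\sqrt{\log(eN/k)}$.

Next, Lemma~\ref{lem.huber} gives $M''\le4M'+2\sqrt{nk}\,\E\max_A|Z_A|_2$. If $I$ is a uniformly random subset of $[n]$, then
\[
|Z_A|_2^2=\sum_{i\in A}|Z_i|_2^2+4\,\E_I\ip{Z_{A\cap I}}{Z_{A\setminus I}}.
\]
For fixed $I$, the two subsamples are independent. Hence $\E\max_A|Z_A|_2^2\le k\tau_0^2/n+4M''$, and
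\[
M''\le4M'+2k\tau_0+4\sqrt{nkM''}\le4M'+2k\tau_0+\tfrac12M''+8nk .
\]
The vectors are bounded, so $M''$ is finite. Therefore $M''\le C(M'+k\tau_0+nk)$, which proves part 2.
\end{proof}

\end{document}
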